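# A SHARP TUNING THRESHOLD FOR LOCAL MAXIMA OF THE MSCAD CRITERION IN NORMAL MIXTURES WITH UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MSCAD method fits $K$ components to a mixture of order $K_0<K$ and fuses atoms whose distance is of order $\lambda_n$ or less. Its theory takes $\lambda_n=n^{-1/4}\log n$. We determine how fast $\lambda_n$ may tend to zero if fusion is to occur at local maximizers, for univariate normal mixtures with an unknown common variance. Throughout, $K$ is fixed and the maximizers considered have mixing proportions bounded away from zero. Over-fitted local maximizers disappear from a small fixed neighborhood of the truth if and only if $n^{1/(4\lfloor K/K_0\rfloor)}\lambda_n\to\infty$. They disappear from the whole interior of the parameter space, for every true mixture, if and only if $n^{1/(4K)}\lambda_n\to\infty$. When $K_0$ divides $K$, we find their limiting probability near the truth at the critical rate. With the original tuning and $K\ge2K_0$, they exist with probability tending to one. For $K_0=1$ and $K=2$, the original algorithm with that tuning and its recommended starting values selects the wrong order with probability tending to one.

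KEY WORDS: EM algorithm, Gauss–Hermite quadrature, Local maximum, Order selection, SCAD, Structure parameter.

## 1. INTRODUCTION

The order of a finite mixture can be estimated by fitting too many components and letting a penalty merge the redundant ones. Chen and Khalili (2008) introduced this approach under the name MSCAD. It adds the SCAD penalty of Fan and Li (2001), applied to the gaps between atoms, to the modified likelihood of Chen and Kalbfleisch (1996). Their order consistency theorem assumes that the estimator falls within $n^{-1/4}$ of the truth, the rate in Chen (1995), and their tuning is matched to this rate. In practice the criterion is maximized by an EM algorithm, which is a local method. Moreover, their leading example has an unknown common variance, for which that rate can fail. It is therefore natural to ask how far the theorem extends to local maximizers outside the assumed neighborhood.

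Several lines of work bear on this question. Manole and Khalili (2021) proved order consistency for the global maximizer of a multivariate extension of MSCAD. They assume strong identifiability, which excludes the present model. Chen and Chen (2003) found an $n^{-1/8}$ rate when two normal components with unknown common variance are fitted to one. Dwivedi et al. (2020) obtained this rate for EM in the symmetric model with fixed equal weights. Wu and Yang (2020) used Gauss quadrature to derive the minimax rate $n^{-1/(4K)}$. For a known variance, Balanov and Bendory (2026) showed that the population likelihood has no suboptimal local maxima when $K\ge K_0$. Gassiat and Naulet (2026) note how little is known about over-fitted penalized likelihood as it is actually computed.

The closest result is that of Nguyen, Le, Rinaldo and Ho (2026). They proved a sharp inverse inequality showing that a fit with density error $O(n^{-1/2})$ estimates the mixing distribution at rate $n^{-1/(4\lfloor K/K_0\rfloor)}$ or better. The exponent in our threshold is thus theirs. Their inequality does not show that local maximizers have so small a density error. Nor does it show that any likelihood maximizer converges as slowly as the bound allows.

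In this paper, we settle both points for local maximizers near the truth with non-vanishing mixing proportions. This gives a necessary and sufficient condition on the tuning parameter. The obstruction is explicit: the fitted variance falls below the true one, and each true atom is replaced by a small Gauss–Hermite quadrature rule that makes up the difference.

Section 2 sets up the problem, and Section 3 gives the threshold. Section 4 concerns the algorithm. Examples and conclusions follow in Sections 5 and 6. All proofs are in the Appendix.

## 2. MIXTURE MODEL AND OVER-FITTED MAXIMIZERS

Let $\phi(y;\theta,\sigma^2)$ be the normal density, and let
$$f_\Psi(y)=\sum_{j=1}^K\pi_j\phi(y;\theta_j,\sigma^2),\qquad \theta_1\le\cdots\le\theta_K,$$
where $\Psi$ collects the parameters. The atoms $\theta_j$ lie in a compact interval $\Theta$, and $\sigma$ lies in a compact interval $\Omega\subset(0,\infty)$. We observe a random sample $Y_1,\ldots,Y_n$ from
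$$f_0(y)=\sum_{k=1}^{K_0}\pi_{0k}\phi(y;\theta_{0k},\sigma_0^2).$$
The $\pi_{0k}$ are positive, the $\theta_{0k}$ are distinct interior points of $\Theta$, and $\sigma_0$ is interior to $\Omega$. The bound $K>K_0$ is fixed, and we put $m=\lfloor K/K_0\rfloor$.

Write $l_n$ for the log-likelihood and $\eta_j=\theta_{j+1}-\theta_j$. For fixed $C>0$ and $a>2$, the modified log-likelihood and the MSCAD criterion are
$$L_n(\Psi)=l_n(\Psi)+C\sum_{j=1}^K\log\pi_j,\qquad \tilde l_n(\Psi)=L_n(\Psi)-\sum_{j=1}^{K-1}p_n(\eta_j).$$
Here $p_n(0)=0$ and
$$p_n'(\eta)=n\lambda_nI(\eta\le\lambda_n)+\frac{n(a\lambda_n-\eta)_+}{a-1}I(\eta>\lambda_n).$$
We always assume $0<\lambda_n\to0$. Chen and Khalili use the parameter $\gamma_n=\sqrt n\lambda_n$, and their theorems take $\lambda_n=n^{-1/4}\log n$.

Fix $\epsilon>0$. An *over-fitted maximizer* is a local maximizer of $\tilde l_n$ that has more than $K_0$ distinct atoms, has $\min_j\pi_j\ge\epsilon$, and has its atoms and $\sigma$ interior to $\Theta$ and $\Omega$. Such a fit cannot be repaired by discarding components of vanishing weight.

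We call $\Psi$ *$\delta$-near* if every atom is within $\delta$ of some $\theta_{0k}$, the atoms near $\theta_{0k}$ have total weight within $\delta$ of $\pi_{0k}$, and $|\sigma^2-\sigma_0^2|\le\delta^2$. The atoms near $\theta_{0k}$ form the $k$th *cluster*, with index set $I_k$.

Let $A_n$ be the event that an over-fitted maximizer exists, and $A_n(\delta)$ the event that a $\delta$-near one exists. In all statements, $\epsilon$ is any sufficiently small constant, and $\delta$ is any constant that is sufficiently small given $\epsilon$. The meaning of "small" depends on the model and on $f_0$, but not on $n$ or the sequence $\lambda_n$.

## 3. ASYMPTOTIC PROPERTIES

**Theorem 1** *(Tuning threshold). In the setting of Section 2:*

*(a) $P\{A_n(\delta)\}\to0$ if and only if $n^{1/(4m)}\lambda_n\to\infty$.*

*(b) If $n\lambda_n^{2K_0}\to\infty$, then $P\{A_n\setminus A_n(\delta)\}\to0$.*

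*(c) $P(A_n)\to0$ for every true mixture of order less than $K$ and every $\epsilon>0$ if and only if $n^{1/(4K)}\lambda_n\to\infty$.*

Hence $\lambda_n=n^{-1/4}\log n$ removes the over-fitted maximizers near the truth exactly when $K<2K_0$. Once there are enough components to split every true atom, the probability of failure tends to one.

**Theorem 2** *Suppose that $K\ge2K_0$ and $\lambda_n=o(n^{-1/6})$. With probability tending to one, there is a $\delta$-near over-fitted maximizer with exactly $2K_0$ distinct atoms, each within $O_p(n^{-1/8})$ of a true atom.*

We next describe the maximizers responsible for the threshold. For $q\ge2$, the Gauss–Hermite rule is the unique distribution with at most $q$ atoms that has the first $2q-1$ moments of $N(0,1)$. Let $\xi_1<\cdots<\xi_q$ be its nodes and $d_q$ their smallest spacing. Put
$$e_{kr}(y)=\frac{\partial_\theta^r\phi(y;\theta_{0k},\sigma_0^2)}{r!\,f_0(y)}.$$
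Let $J_q>0$ be the squared $L^2(f_0)$ distance from $\sum_k\pi_{0k}e_{k,2q}$ to the span of $\{e_{kr}:k\le K_0,\ 0\le r<2q\}$. Define
$$b_q(c)=q!\,J_q^{1/2}(ac/d_q)^{2q},$$
and let $\Phi$ be the standard normal distribution function.

**Theorem 3** *(Critical rate). Let $2\le q\le m$ and $n^{1/(4q)}\lambda_n\to c\in[0,\infty)$.*

*(a) There is an asymptotically standard normal $Z_n$ with the following property. Outside an event of vanishing probability, whenever $Z_n>b_q(c)$ there is a $\delta$-near over-fitted maximizer whose distinct atoms are the $qK_0$ points*
$$\theta_{0k}+\tau_n\{\xi_i+o_p(1)\},\qquad \tau_n=\Big\{\frac{Z_n}{q!\sqrt{nJ_q}}\Big\}^{1/(2q)}.$$

*(b) If $K=qK_0$ and $c>0$, then $P\{A_n(\delta)\}\to\Phi\{-b_q(c)\}$.*

The maximizers in Theorems 2 and 3 lie outside the $n^{-1/4}$-neighborhood in Theorem 2 of Chen and Khalili (2008). They do not contradict that theorem, but they show that its conclusion fails for local maximizers that are merely consistent.

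## 4. NUMERICAL SOLUTION

We now show, in the smallest case, that the algorithm itself fails to fuse. The algorithm of Chen and Khalili (2008) is an EM iteration in which $p_n(\eta)$ is replaced, at the current gap $\eta^{(i)}$, by a constant plus $p_n'(\eta^{(i)})\eta^2/(2\eta^{(i)})$. For $K=2$, it starts with equal weights on the two sample quartiles. The starting variance is $\sigma_0^2$ or a fixed positive multiple of the sample variance.

**Theorem 4** *Let $K_0=1$, $K=2$ and $\lambda_n=o(n^{-1/6})$. From these starting values,*
$$P\Big(\inf_{i\ge0}\eta^{(i)}>a\lambda_n\Big)\to1.$$

Thus, with probability tending to one, the SCAD penalty never acts on any iterate. The algorithm then reports two components for a normal sample, whatever the stopping rule.

## 5. EXAMPLES

**Example 1.** (Homogeneous data) Let $K_0=1$ and $\lambda_n=cn^{-1/(4K)}$ with $c>0$. Orthogonality of the Hermite polynomials gives $J_K=\sigma_0^{-4K}/(2K)!$. By Theorems 1(b) and 3(b),
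$$P(A_n)\to\Phi\Big\{-\binom{2K}{K}^{-1/2}\Big(\frac{ac}{d_K\sigma_0}\Big)^{2K}\Big\}.$$
For $K=2$ the limit is $\Phi\{-(ac/2\sigma_0)^4/\sqrt6\}$. It does not involve $C$.

**Example 2.** (A conservative upper bound) The normal simulations of Chen and Khalili (2008) use $K=15$ and $K_0=2,4,7$. The thresholds in Theorem 1(a) are then $n^{-1/28}$, $n^{-1/12}$ and $n^{-1/8}$. The threshold in Theorem 1(c) is $n^{-1/60}$. Those simulations choose $\lambda_n$ by cross-validation from the fixed range $[0.2,1.5]$, so our theorems do not predict their outcome.

## 6. CONCLUSIONS

With an unknown common variance, a conservative bound $K$ has an exact price. Removing all over-fitted maximizers for every true mixture requires $\lambda_n\gg n^{-1/(4K)}$, and no fixed choice of $a$ or $C$ changes this exponent.

The results concern deterministic tuning and local maximizers with mixing proportions bounded below. They do not assert that the global maximizer is inconsistent. The path of the algorithm has been analyzed only for $K_0=1$ and $K=2$.

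## APPENDIX: Preliminary Lemmas and Proofs

Write $P_n$ and $P_0$ for empirical and true expectations. The letter $B$ denotes constants that may change from line to line.

A class of functions that is Lipschitz in a bounded Euclidean parameter, with square-integrable envelope and Lipschitz coefficient, is Donsker (van der Vaart, 1998, Example 19.7). In particular, $P_n-P_0=O_p(n^{-1/2})$ uniformly over the class and over averages of its members. The classes used below, and their parameter derivatives, are bounded by $B\exp(B|y|+B\delta^2y^2)$. This bound has all the moments we need when $\delta$ is small.

We work on events of probability arbitrarily close to one on which $O_p$ and $o_p$ terms are $O$ and $o$. We then argue along arbitrary sequences of samples from these events, passing to subsequences when convenient.

**Local coordinates**

For a $\delta$-near $\Psi$, put $x_j=\theta_j-\theta_{0k}$ for $j\in I_k$, and
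$$t=\sigma_0^2-\sigma^2,\qquad s=\max\{|x_1|,\ldots,|x_K|,|t|^{1/2}\}\le\delta<1.$$
Define $H_r$ by $\exp(xz-tz^2/2)=\sum_rH_r(x,t)z^r/r!$. Then $H_r(ux,u^2t)=u^rH_r(x,t)$. For $t>0$, these are the monic orthogonal polynomials of $N(0,t)$. Set
$$h_{kr}=\sum_{j\in I_k}\pi_jH_r(x_j,t)-\pi_{0k}I(r=0).$$

In Lemmas 1 and 2, all weights are at least $\epsilon$, and $q\le m$ is such that some cluster has at most $q$ distinct atoms. Let $\|h\|=\max_{k,\,r\le2q}|h_{kr}|$. The second part of Lemma 1 is a local form of the inequality of Nguyen et al. (2026).

**Lemma 1** *(a) Suppose that along a sequence $s>0$ and $h_{kr}=o(s^r)$ for all $k$ and $r\le\max(2,2q-1)$. Then $t\asymp s^2$. Each cluster with at most $q$ distinct atoms, rescaled by $t^{-1/2}$, converges to $\pi_{0k}$ times the Gauss–Hermite rule, and satisfies $h_{k,2q}\sim-\pi_{0k}q!\,t^q$.*

*(b) $s^{2q}\le B\|h\|$.*

**Proof.** (a) Rescale $(x_j,t)$ to $(x_j/s,t/s^2)$ and take a convergent subsequence. In the limit, cluster $k$ has mass $\pi_{0k}$ and $\sum_{I_k}\pi_jx_j^2=\pi_{0k}t$. The weights are at least $\epsilon$ and the rescaled $s$ equals one, so the limiting $t$ is positive.

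Each normalized limiting cluster thus has the first $2q-1$ moments of $N(0,t)$. If it has at most $q$ atoms, it is the corresponding Gauss rule, supported on the zeros of $H_q$ (a point mass at zero if $q=1$). This rule is exact for $H_{2q}-H_q^2$, which has degree below $2q$ and normal expectation $-q!\,t^q$. The formula for $h_{k,2q}$ follows.

(b) Otherwise $\|h\|=o(s^{2q})$ along a sequence. Part (a) then gives $|h_{k,2q}|\asymp s^{2q}$ for some $k$, a contradiction. ♠

Let $\Delta=f_\Psi/f_0-1$. The heat equation $2\partial_{\sigma^2}\phi=\partial_\theta^2\phi$ and Taylor's formula along the path $u\mapsto(ux_j,u^2t)$ give
$$\Delta=\sum_k\sum_{r\le2q}h_{kr}e_{kr}+s^{2q+1}R_\Psi. \tag{1}$$
Here $R_\Psi$ is an average, with bounded coefficients, of the mean-zero functions $\partial_\theta^l\phi(\cdot\,;\theta,v)/f_0$, where $1\le l\le4q+2$ and $(\theta,v)$ lies on the path. By Lemma 1, $s^{2q+1}\le Bs\|h\|$.

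The $e_{kr}$ are linearly independent, as is seen from the Fourier transforms of $e_{kr}f_0$. So for small $\delta$,
$$\int\frac{(f_\Psi-f_0)^2}{f_\Psi}\ge\Big(\int|f_\Psi-f_0|\Big)^2\ge B^{-1}\|h\|^2. \tag{2}$$

For $u=(u_{kr})_{r\le2q}$ with $\sum_ku_{k0}=0$, put $g_u=\sum u_{kr}e_{kr}$ and
$$Q_n(u)=\sqrt nP_ng_u-\tfrac12P_0g_u^2.$$
This is a strictly concave quadratic with an asymptotically normal linear term.

**Lemma 2** *For fixed $M$, uniformly over $\|h\|\le Mn^{-1/2}$,*
$$l_n(\Psi)-nP_n\log f_0=Q_n(\sqrt nh)+o_p(1).$$

**Proof.** Here $s\to0$ by Lemma 1. With $u=\sqrt nh$, equation (1) gives $nP_n\Delta=\sqrt nP_ng_u+o_p(1)$ and $nP_n\Delta^2=P_0g_u^2+o_p(1)$. It also gives $nP_n|\Delta|^3=o_p(1)$, and hence $\max_i|\Delta(Y_i)|=o_p(1)$. Now expand $\log(1+\Delta)$. ♠

**The effect of the SCAD penalty**

A *reduced model* is obtained by dividing the $K$ components into blocks, and requiring equal atoms and equal weights within each block.

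**Lemma 3** *(a) With probability tending to one, every local maximizer of $\tilde l_n$ with atoms interior to $\Theta$ has all its nonzero gaps at least $a\lambda_n$.*

*(b) If an interior local maximizer of $L_n$ in a reduced model has its block atoms more than $a\lambda_n$ apart, then it is a local maximizer of $\tilde l_n$ in the full model.*

**Proof.** (a) Take a maximal run of consecutive atoms joined by gaps smaller than $a\lambda_n$, and suppose that its largest gap $\eta$ is positive. Dilate the run by a factor $u$ about its weighted mean. Let $\varphi(u)$ be the resulting value of $l_n/n$, and let $\psi(u)=\sum p_n(u\eta_j)/n$, summed over the gaps within the run.

The gaps adjoining the run already carry the largest possible penalty. Hence $u=1$ is a local maximum of $\varphi-\psi$, so that $\varphi'(1)=\psi'(1)$ and $\varphi''(1)\le\psi''(1+)$.

Centering at the weighted mean gives $\varphi'(0)=0$. Third derivatives of $\log f_\Psi(y)$ in the atoms are bounded by $B(1+|y|^3)$. So $|\varphi'''|\le B\eta^3$ on $[0,1]$, on an event of probability tending to one that does not depend on $\Psi$. Therefore
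$$\frac{\eta^2}{a-1}\le\psi'(1)-\psi''(1+)\le\varphi'(1)-\varphi''(1)\le B\eta^3.$$
The first inequality holds because all gaps contribute non-negative terms and the largest contributes at least $\eta^2/(a-1)$. As $\eta<a\lambda_n\to0$, this is impossible for large $n$.

(b) Fix the sample and take a nearby point of the full model. Move the atoms of each block to their weighted mean, and equalize their weights. If the blocks had ranges $r_1,r_2,\ldots$, this changes $l_n$ by $O(\sum r_i^2)$ and lowers the SCAD penalty by $n\lambda_n\sum r_i$. It does not lower $\sum\log\pi_j$. So $\tilde l_n$ does not decrease, and the new point is in the reduced model, where the SCAD penalty is locally constant. ♠

**Stationarity**

Following Lindsay (1983), define the gradient function
$$D(\theta,v)=P_n\{\phi(\cdot\,;\theta,v)/f_\Psi\}-1.$$
Consider an interior local maximizer with weights at least $\epsilon$. By Lemma 3(a), $p_n'$ vanishes at all its nonzero gaps. Varying the weights, each group of tied atoms, and the variance gives
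$$D(\theta_j,\sigma^2)=\frac{KC-C/\pi_j}{n},\qquad\partial_\theta D(\theta_j,\sigma^2)=0,\qquad\sum_j\pi_j\partial_\theta^2D(\theta_j,\sigma^2)=0. \tag{3}$$

Take any $p$ distinct atoms and list each twice. They are at least $a\lambda_n$ apart, so the $r$th divided differences of $D(\cdot,\sigma^2)$ on this list are $O(n^{-1}\lambda_n^{-r})$. By the mean value theorem for divided differences, for each $r<2p$ there is a point $\zeta_r$ in the convex hull of these atoms with
$$\partial_\theta^rD(\zeta_r,\sigma^2)=O(n^{-1}\lambda_n^{-r}). \tag{4}$$

**Lemma 4** *Suppose that $\liminf n^{1/(4m)}\lambda_n>0$. Uniformly over $\delta$-near local maximizers with weights at least $\epsilon$, we have $\|h\|=O_p(n^{-1/2})$, where $q$ is the smallest number of distinct atoms in a cluster.*

**Proof.** We have $D=(P_n-P_0)(\phi/f_\Psi)-P_0(\Delta\phi/f_\Psi)$. Hence $D$ and its derivatives up to any fixed order are $O(\rho)$ near each $(\theta_{0k},\sigma_0^2)$, where $\rho=\|h\|+Mn^{-1/2}$. Here $M$ bounds the empirical processes, and the implied constants do not depend on $M$ or $\delta$.

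Put $S_{kr}=\partial_\theta^rD(\theta_{0k},\sigma_0^2)/r!$. Every cluster has at least $q$ distinct atoms and $q\le m$. So (4) gives
$$S_{kr}=O(s\rho)+o(n^{-1/2}),\qquad r<2q. \tag{5}$$

Now dilate the clusters and the variance deficit together:
$$F(u)=\sum_k\sum_{j\in I_k}\pi_jD(\theta_{0k}+ux_j,\sigma_0^2-u^2t)-\sum_k\pi_{0k}D(\theta_{0k},\sigma_0^2).$$
The function $D$ satisfies the heat equation, so (3) gives $F'(1)=0$. Taylor's formula at $u=0$ gives
$$F(1)=\sum_{k,\,r\le2q}h_{kr}S_{kr}+O(s^{2q+1}\rho),\qquad0=\sum_{k,\,r\le2q}rh_{kr}S_{kr}+O(s^{2q+1}\rho). \tag{6}$$
Subtract $1/(2q)$ times the second relation from the first. This removes the terms with $r=2q$, which are the only ones not controlled by (5). By Lemma 1(b),
$$|F(1)|\le B\|h\|(s\rho+n^{-1/2}).$$

On the other hand, (1) and (2) give
$$F(1)=(P_n-P_0)\frac{f_\Psi-f_0}{f_\Psi}-\int\frac{(f_\Psi-f_0)^2}{f_\Psi}\le BMn^{-1/2}\|h\|-B^{-1}\|h\|^2.$$
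Thus $\|h\|\le B\delta\|h\|+O(n^{-1/2})$, and the claim follows for small $\delta$. ♠

We prove Theorem 3 first, since it is used for Theorem 1.

**Proof of Theorem 3.** Part (a). Use a reduced model with $q$ blocks in each cluster. Take $u_*>0$ and $(u_{kr})_{r<2q}$ with $\sum_ku_{k0}=0$, and impose
$$q!\,t^q=u_*/\sqrt n,\qquad h_{kr}=u_{kr}/\sqrt n\quad(r<2q).$$
On compact sets of these variables, $h_{kr}/t^{r/2}\to0$. The map from $q$ weights and $q$ nodes to the moments of orders $0,\ldots,2q-1$ has a nonsingular, confluent Vandermonde, Jacobian at the Gauss–Hermite rule. By the inverse function theorem, these variables are, for large $n$, local coordinates on the reduced model near the rescaled rules.

The weights converge to positive constants, which exceed $\epsilon$ if $\epsilon$ is small. Also $\sqrt nh_{k,2q}\to-\pi_{0k}u_*$. By Lemma 2, uniformly on compact sets, $L_n$ equals a constant plus $o_p(1)$ plus $Q_n$ evaluated at
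$$g=\sum_{k,\,r<2q}u_{kr}e_{kr}-u_*E,\qquad E=\sum_k\pi_{0k}e_{k,2q}. \tag{7}$$

Let $E^\perp$ be the residual of $E$ after projection on the span of $\{e_{kr}:r<2q\}$. The constraint $\sum_ku_{k0}=0$ selects the mean-zero functions in this span. It does not affect the projection, because the span contains the constants and $P_0E=0$. So the maximizer of $Q_n$ over the linear space (7) has
$$u_*=Z_n/\sqrt{J_q},\qquad Z_n=-\sqrt{n/J_q}\,P_nE^\perp\ \Rightarrow\ N(0,1).$$

Suppose that $Z_n$ lies in a compact subset of $(b_q(c),\infty)$. Maximize $L_n$ over a small fixed coordinate ball centered at this maximizer of $Q_n$. By strict concavity, the maximum is attained within $o_p(1)$ of the center, and hence is a local maximum in the reduced model. Its atoms are as stated, and its smallest gap between blocks is $d_q\tau_n\{1+o_p(1)\}>a\lambda_n$. Lemma 3(b) now applies. Enlarging the compact subset completes the proof.

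Part (b). Here $q=m$, and part (a) gives the lower bound. Conversely, consider a $\delta$-near over-fitted maximizer, and let $q'$ be its smallest number of distinct atoms in a cluster. Lemma 3(a) gives $2s\ge a\lambda_n\asymp n^{-1/(4m)}$, while Lemmas 1 and 4 give $s^{2q'}=O(n^{-1/2})$. Hence $q'=m$ and $s\asymp n^{-1/(4m)}$. Since $K=mK_0$, every cluster has exactly $m$ distinct atoms.

Lemma 1(a) therefore applies to every cluster. With $u_*=m!\sqrt n\,t^m\asymp1$, the function $g_{\sqrt nh}$ has the form (7) up to $o(1)$. By (5) and the second relation in (6),
$$S_{kr}=o(n^{-1/2})\quad(r<2m),\qquad\sum_k\pi_{0k}S_{k,2m}=o(n^{-1/2}).$$
Asymptotic equicontinuity and (1) give
$$\sqrt nS_{kr}=\sqrt n(P_n-P_0)e_{kr}-P_0(e_{kr}g_{\sqrt nh})+o(1).$$
So the gradient of $Q_n$ on the space (7) is $o(1)$, which forces $u_*=Z_n/\sqrt{J_m}+o(1)$. The smallest gap, $d_m\sqrt t\{1+o(1)\}$, is at least $a\lambda_n$. Hence $Z_n\ge b_m(c)-o(1)$, which gives the upper bound. ♠

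**Proof of Theorem 1.** Part (a), sufficiency. A $\delta$-near over-fitted maximizer has two distinct atoms in some cluster. Lemmas 3(a), 1(b) and 4 give
$$(a\lambda_n/2)^{2m}\le s^{2m}\le s^{2q}=O_p(n^{-1/2}).$$
This has vanishing probability when $n^{1/(4m)}\lambda_n\to\infty$.

Part (a), necessity. Pass to a subsequence on which $n^{1/(4m)}\lambda_n\to c<\infty$. For $m\ge2$, apply Theorem 3(a) with $q=m$.

For $m=1$ we have $K_0\ge2$. Use two blocks in cluster 1 and one block in each other cluster. Let $V$ be the variance of cluster 1, and $p$ the fraction of its mass in the first block. Take $q=1$. On $\|h\|\le Mn^{-1/2}$,
$$h_{k2}=\pi_{0k}\{VI(k=1)-t\}+o(n^{-1/2}).$$
The term $C\sum\log\pi_j$ converges to a function of $p$ with a unique maximizer $p^*\in(0,1)$. By Lemma 2, $l_n$ is, up to a constant and $o_p(1)$, a quadratic in the variables $\sqrt n(h_{k0},h_{k1},t,V)$ that does not involve $p$. This quadratic is strictly concave because $K_0\ge2$. The last coordinate $\hat V_n$ of its unconstrained maximizer has a nondegenerate centered normal limit.

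The event $\hat V_n>(ac/2)^2+1$ thus has positive limiting probability. On it, maximize $L_n$ over the $\delta$-near points of the reduced model with weights at least $\epsilon$ and $\|h\|\le Mn^{-1/2}$. For large $M$ and small $\epsilon$, the maximizer is interior, with $p\to p^*$ and $\sqrt nV=\hat V_n+o(1)$. The gap in cluster 1 is at least $2\sqrt V>a\lambda_n$, so Lemma 3(b) applies.

Part (b). We adapt the zero-counting argument that Balanov and Bendory (2026) used for a known variance. It rests on the generalized Descartes rule (Karlin, 1968): if a nonzero signed measure $\nu$ has all exponential moments and at most $N$ sign changes, then $\int e^{\theta y}d\nu(y)$ has at most $N$ real zeros, counted with multiplicity.

Suppose that a sequence of over-fitted maximizers, none of them $\delta$-near, converges. Let the limit have density $f$, variance $\sigma^2$ and $K'$ distinct atoms. By identifiability and the bound on the weights, $f\ne f_0$.

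If $\sigma\le\sigma_0$, then $f-f_0$ is a Gaussian convolution of a signed measure whose positive part is carried by at most $K'$ points. If $\sigma>\sigma_0$, the same is true of $f_0-f$, with at most $K_0$ points. So $f-f_0$ has at most $2\max(K',K_0)$ sign changes. A second use of the rule shows that
$$D_\infty(\theta)=\int\phi(y;\theta,\sigma^2)\frac{f_0(y)-f(y)}{f(y)}\,dy$$
has at most $2\max(K',K_0)$ zeros, counted with multiplicity.

The functions $D$, evaluated at the fitted variances, converge to $D_\infty$ uniformly on $\Theta$, together with their derivatives. Suppose that $p_i$ distinct atoms converge to the $i$th limiting atom, so that $\sum p_i>K_0$. By (4) and $n\lambda_n^{2K_0}\to\infty$, the function $D_\infty$ has a zero there of order at least $\min(2p_i,2K_0+1)$.

If $K'\le K_0$, this gives more than $2K_0$ zeros, a contradiction. If $K'>K_0$, the atoms must be zeros of order exactly two, and there can be no other zeros. Then $D_\infty''$ is nonzero and has the same sign at all the atoms. This contradicts the limit of the last equation in (3).

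Part (c). The condition $n^{1/(4K)}\lambda_n\to\infty$ implies the conditions of both (a) and (b) for every $K_0<K$. Its necessity follows from (a) with $K_0=1$. ♠

**Proof of Theorem 2.** Take $q=2$ and use two labelled blocks in each cluster, in either order. The first block of cluster 1 has $K-2K_0+1$ components, and all other blocks have one. Let $p_k$ be the fraction of the mass of cluster $k$ in its first block.

As the cluster masses tend to $\pi_{0k}$, the term $C\sum\log\pi_j$ tends to a function $\Pi(p)$. This function tends to $-\infty$ at the boundary of $(0,1)^{K_0}$. Its maximizer $p^*$ has $p_k^*=1/2$ for $k>1$. Write $\bar p=(1/2,\ldots,1/2)$. Take $\epsilon$ so small that all limiting weights exceed $2\epsilon$ whenever $\Pi(p)\ge\Pi(\bar p)-1$.

Let $\hat\Psi$ maximize $L_n$ over the compact set of $\delta$-near points in this reduced model with weights at least $\epsilon$ and $\|h\|\le Mn^{-1/2}$. On that set,
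$$\Lambda(\Psi):=L_n(\Psi)-nP_n\log f_0=Q_n(\sqrt nh)+\Pi(p)+o(1).$$

Let $Q^{(2)}$ and $Q^{(3)}$ be the maxima of $Q_n$ when only the coordinates with $r\le2$, respectively $r\le3$, may be nonzero. Let $Q^+$ be the maximum when $u_{13}$ is allowed in addition to those with $r\le2$. Then $Q^{(2)}\le Q^+\le Q^{(3)}$, and $2(Q^+-Q^{(2)})$ has a $\chi^2_1$ limit. We may therefore assume that $Q^+-Q^{(2)}$ is bounded away from zero. We claim that, for large $M$,
$$\Lambda(\hat\Psi)\ge Q^{(3)}+\Pi(\bar p)-o(1),\qquad\Lambda(\hat\Psi)\ge Q^++\Pi(p^*)-o(1). \tag{8}$$

To see this, let $n^{-1/2}\ll t\ll n^{-1/4}$. Choose the mass, mean and variance of each cluster to give prescribed values of $h_{k0},h_{k1},h_{k2}$ of order $n^{-1/2}$. The standardized skewness $\chi_k$ of the cluster depends only on $p_k$ and the order of its two atoms, and it can be any real number. We then have
$$h_{k3}=\pi_{0k}\chi_kt^{3/2}\{1+o(1)\}+o(n^{-1/2}),\qquad h_{k4}=o(n^{-1/2})$$
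for bounded $\chi_k$. With $t=n^{-2/7}$, any bounded values of $\sqrt nh_{k3}$ are reached with $\chi_k\to0$, that is, with $p\to\bar p$. This proves the first inequality in (8), and also the second if $p^*=\bar p$. If $p^*\ne\bar p$, take $p=p^*$. Then choose the order of the atoms in cluster 1 and $t\asymp n^{-1/3}$ to reach the optimal $u_{13}$.

By (8), the constraint on $\|h\|$ is inactive at $\hat\Psi$ for large $M$. Lemma 1(b) gives $s=O(n^{-1/8})$, so the $\delta$-constraints are inactive as well. Along subsequences there are two cases.

If $s\asymp n^{-1/8}$, Lemma 1(a) gives $p\to\bar p$, so the weight constraints are inactive.

If $s=o(n^{-1/8})$, then $\Lambda(\hat\Psi)\le Q^{(3)}+\Pi(p)+o(1)$. The first inequality in (8) shows that the weight constraints are again inactive. Moreover, $s=o(n^{-1/6})$ would give $\Lambda(\hat\Psi)\le Q^{(2)}+\Pi(p^*)+o(1)$, contrary to the second inequality.

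So $\hat\Psi$ is interior, and $n^{1/6}s$ is bounded away from zero. Each cluster has mean $\theta_{0k}+O(n^{-1/2})$ and variance $t+O(n^{-1/2})$. Since the weights are bounded below, $t\asymp s^2$, and every cluster has a gap of order $s\gg\lambda_n$. Lemma 3(b) completes the proof. ♠

**Proof of Theorem 4.** As long as the gap exceeds $a\lambda_n$, the algorithm coincides with EM for $L_n$. It suffices to show that the gaps of this latter iteration are bounded below by a positive multiple of $n^{-1/6}$, with probability arbitrarily close to one.

*Step 1: the recursion.* By affine equivariance, replace the data by their standardized values $X_i$, with $P_nX=0$ and $P_nX^2=1$. Write $E_0$ for expectation under $N(0,1)$. The uniform bounds $P_n-E_0=O_p(n^{-1/2})$ remain valid, as is seen by treating the sample mean and variance as additional parameters. Reflecting the data if necessary, we may assume that
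$$z=-P_nX^3>0,\qquad z\asymp n^{-1/2}.$$

After any M-step, there are $|\alpha|<1$ and $w>0$ such that the atoms are $-w(1+\alpha)$ and $w(1-\alpha)$, and $\sigma^2=1-w^2(1-\alpha^2)$. The weights are $(1\mp\kappa\alpha)/2$, where $\kappa=n/(n+2C)$. The gap is $2w$. With $\beta=w(1-\alpha^2)$, the next iterate is
$$\alpha^+=P_nT_\kappa(X),\qquad\beta^+=P_n\{XT_\kappa(X)\},$$
$$T_\kappa(x)=\tanh\{\operatorname{artanh}(\kappa\alpha)+w(x+w\alpha)/\sigma^2\}.$$

Let $f$ be the fitted density with $\kappa$ replaced by 1. It has mean 0 and variance 1. Its third and fourth cumulants are
$$-2\alpha(1-\alpha^2)w^3\quad\text{and}\quad-2(1-\alpha^2)(1-3\alpha^2)w^4.$$
Under $f$, the function $T_1$ is the posterior mean of the component label $\pm1$. Hence $E_fT_1=\alpha$ and $E_f(XT_1)=\beta$.

Suppose that $\varrho=|\alpha|+\beta$ is small. The coefficient of $x^r$ in the Taylor expansion of $T_1$ is $O(\beta^r)$, and is $O(|\alpha|\beta^r)$ for even $r$. For $r=2$ and $3$, it is $-\alpha\beta^2$ and $-\beta^3/3$, up to factors $1+O(\varrho)$. Comparing moments gives
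$$(P_n-E_0)T_1=\{\tfrac13+O(\varrho)\}\beta^3z,\qquad(E_0-E_f)T_1=-\{\tfrac23+O(\varrho)\}\alpha\beta^6,$$
$$(P_n-E_0)(XT_1)=\{1+O(\varrho)\}\alpha\beta^2z+O(\beta^3z),$$
$$(E_0-E_f)(XT_1)=-\{2+O(\varrho)\}\alpha^2\beta^5-\{\tfrac23+O(\varrho)\}\beta^7.$$
In the second formula, the remainder after the cubic term is $O(w^7)$. It is smooth in $(\alpha,w)$ and odd in $\alpha$, and so is $O(|\alpha|w^7)$.

Put $\beta_*=n^{-1/7}$. For $\beta\ge\beta_*$, the error $T_\kappa-T_1=O(|\alpha|/n)$ is $O(|\alpha|\beta^7)$ and can be absorbed. We obtain
$$\alpha^+-\alpha=\tfrac13\beta^3U,\qquad\beta^+-\beta=\alpha\beta^2U'-\{\tfrac23+O(\varrho)\}\beta^7+O(\beta^3z), \tag{9}$$
where $U$ and $U'$ both have the form $\{1+O(\varrho)\}z-\{2+O(\varrho)\}\alpha\beta^3$.

*Step 2: reaching small $\beta$.* The population recursion preserves $\alpha=0$. There it reads $\beta^+=E_0\{X\tanh(bX)\}=be$, where $b=\beta/(1-\beta^2)$ and $e=E_0\operatorname{sech}^2(bX)$. The Cauchy–Schwarz inequality gives $b^2e^2+e<1$. The left side increases in $e$ and equals 1 at $e=1-\beta^2$. So $0<\beta^+<\beta$, and the population iterates decrease to zero.

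The starting value is symmetric up to $O_p(n^{-1/2})$. Hence, for each fixed $i$, we have $\alpha_i=O_p(n^{-1/2})$, and $\beta_i$ converges to its population value. Given a small constant $\delta_1$, we can thus fix $i_0$ and $M$ so that $\beta_{i_0}<\delta_1$ and $|\alpha_{i_0}|\le Mz$. The gaps up to time $i_0$ are bounded away from zero.

Let $i_2$ be the first time at which $\beta_i<\beta_*$. If there is none, the proof is complete, since $w\ge\beta$. For $i_0\le i<i_2$, induction gives
$$\beta_i\le\delta_1,\qquad-Mz\le\alpha_i\le0.6\,z/\beta_*^3=o(1). \tag{10}$$
Indeed, by (9), $\alpha^+$ is a convex combination of $\alpha$ and $\{1+O(\varrho)\}z/(2\beta^3)$. Also $|\beta^+-\beta|\le\beta/2$, and $\beta^+<\beta$ when $\delta_1/2\le\beta\le\delta_1$.

*Step 3: the weights become unequal.* Let $i_1$ be the last time before $i_2$ at which $\beta_i\ge n^{-1/8}$. Then $\beta_{i_1+1}\ge n^{-1/8}/2$, and $\beta_i^4=O(z)$ for $i_1<i<i_2$.

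In this range of $i$, suppose that $\alpha_i\le c_1n^{-1/8}$ for a small constant $c_1$. Then $U,U'\in[z/2,2z]$. By (9) and (10),
$$\alpha^+-\alpha\ge\beta^3z/6,\qquad\beta-\beta^+\le B\beta^3z,$$
where $B$ does not depend on $c_1$. If the supposition held throughout the range, summation would give
$$\alpha_{i_2-1}\ge-Mz+\frac{n^{-1/8}/2-2\beta_*}{6B}.$$
This contradicts the supposition when $c_1<1/(13B)$.

So $\alpha_i$ exceeds $c_1n^{-1/8}$ at some time in the range. Below that level it increases, and a single step cannot halve a positive $\alpha$. Hence $\alpha_{i_2-1}\ge c_1n^{-1/8}/2\gg\beta_*$.

*Step 4: a likelihood barrier.* At time $i_2-1$ we have $\beta\sim\beta_*$, $\beta\ll\alpha=o(1)$ and $\beta^+<\beta$. By (9), this forces $U'\le o(z)$. Together with (10), it shows that the third cumulant of $f$ is $-\omega z$, where $1-o(1)\le\omega\le1.2+o(1)$.

As in (1), uniformly over $|\alpha|<1$ and small $w$,
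$$\frac{f(x)}{\phi(x;0,1)}-1=-\tfrac13\alpha(1-\alpha^2)w^3(x^3-3x)+w^4R(x),\qquad P_nR=O(z). \tag{11}$$
Restoring $\kappa$ in the weights changes $l_n$ by $O(w)$.

Let $L^0$ be the value of $L_n$ at $w=\alpha=0$. At time $i_2-1$, we have $w^4=o(n^{-1/2})$ and $\alpha\to0$. Expanding the logarithm as in Lemma 2 gives
$$L_n-L^0=nz^2\omega(2-\omega)/12+o(1)\ge nz^2/13,$$
which is bounded away from zero.

In contrast, (11) and $\log(1+x)\le x$ show that every iterate with $w\le c_2n^{-1/6}$ satisfies
$$L_n-L^0\le Bnzw^3+o(1)\le Bc_2^3+o(1).$$
For small $c_2$, this is less than $nz^2/13$. EM never decreases $L_n$, so every iterate from time $i_2$ onward has $w>c_2n^{-1/6}$. All earlier iterates have $w\ge\beta_*\gg n^{-1/6}$. ♠
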